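# Prediction without saturation: finite-window lower bounds for random-matrix spectra and the Riemann zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitra and Sire predicted ratios of consecutive spacings of the Riemann zeros with a Hilbert kernel and with a transformer. They found that performance levels off after a few past ratios, and suggested that both predictors had reached the Bayes limit. We determine how far such predictors can be improved in the random-matrix model of the zeros. The best predictor using $d$ past ratios has a logarithmic loss exceeding the infinite-past Bayes limit by $(9+o(1))/(8d)$ nats. For prediction from $d$ spacings, the excess is $(1+o(1))/(8d)$. For squared error, it lies between $c/d$ and $C(\ln d)^2/d$. No choice of architecture or amount of training data removes these terms. The results hold for the Sine$_\beta$ process at every $\beta>1$, with the same constants $9/8$ and $1/8$. They apply to the Riemann zeros under the GUE hypothesis.

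---

The error of an autoregressive predictor has three sources: the randomness of the process, the finite training set, and the finite window through which the past is seen. Mitra and Sire [1] analyzed the second source for the Hilbert kernel interpolator [2]. They proved that its excess risk with $n$ independent samples is equivalent to $\sigma^2(x)/\ln n$ in every dimension. When the method is applied to a time series, the dimension becomes the window length $d$, and the third source enters.

One of their experiments makes this issue concrete. They predicted the logarithm of the next spacing ratio of the Riemann zeros from the preceding ones. A Hilbert predictor with $d=5$ and a transformer both reached a correlation of $0.7$ with the truth. The authors tentatively attributed the lack of progress at larger $d$ to correlations of limited range.

The local statistics of high zeros are conjectured to be those of the Gaussian Unitary Ensemble (GUE) [3], so this explanation can be examined mathematically. We show that the optimal risk keeps decreasing with $d$, at a slow and universal rate. We first describe the results and their relation to earlier work. Precise statements are given in Methods and proved in the appendix.

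## Results and discussion

### The price of a finite window

The entropy per particle of a complete $\beta$ ensemble is classical [4, 5], and its bulk limit Sine$_\beta$ obeys a variational principle [6]. The cost of a finite window is a much smaller quantity. It is the *increment* of the subleading term in the entropy of a block.

Two earlier lines of work suggest its size. For stationary sequences with a power-law singularity in the spectrum, the error of the best *linear* predictor converges at rate $1/d$ [7, 8]. This gives no lower bound for nonlinear predictors of a non-Gaussian process. For critical quantum chains described by a free boson, numerics and field-theoretic arguments give a term $\frac18\ln \ell+O(1)$ in the Shannon entropy of $\ell$ sites [9, 10]. That work anticipates our constant $1/8$, although an expansion with an $O(1)$ error does not determine the asymptotics of its increments.

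Recent rigorous work on long-range dependence in Sine$_\beta$ establishes decay of correlations [11] and tail triviality [12]. There the intermediate points are unobserved, whereas a predictor knows them exactly. We are not aware of an earlier rate for optimal prediction of Sine$_\beta$, even at $\beta=2$. Our results are the following.

- With $d$ spacings as input, the optimal logarithmic loss is $h_\beta+(1+o(1))/(8d)$ (Theorem 1). For the GUE, $h_2=1-\gamma$, where $\gamma$ is Euler's constant.

- With $d$ ratios as input, as in [1], the excess is $(9+o(1))/(8d)$ (Theorem 2). Ratios discard only one number, the overall scale of the window. Yet they need a window nine times longer to come equally close to their Bayes limit.

- The excess squared error is at least $c/d$, and this is sharp up to a factor $(\ln d)^2$ (Theorem 3). Thus the distant past moves the point prediction itself.

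The proofs rest on two observations. First, a variance bound and a Fisher information bound become asymptotically equal for slowly varying linear statistics. This determines their entropy even when an entire window is known exactly. Second, given a coarse noisy picture of the configuration, overlapping windows can be glued into a Markov chain at almost no cost in energy. The variational principle then shows that the picture contains essentially everything useful in the distant past.

Convexity is a familiar tool for log-gases; see [13], and [14] for log-concavity of gaps. Our pair of bounds is analogous to the Dirichlet and Thomson principles for electrical networks. The dyadic argument for Theorem 3 is in the spirit of the martingale approximation of Maxwell and Woodroofe [15].

### Consequences for the Riemann zeros

Assume the GUE hypothesis in the following form: for each fixed block length, the empirical law of consecutive log-ratios of the zeros converges to that of the $\beta=2$ process. By the portmanteau theorem, the long-run squared error of any continuous predictor with window $d$ is then at least the risk $\mathcal R_d$ of Theorem 3. This covers a Hilbert predictor with any fixed training set. Theorem 2 applies in the same way to positive, bounded, continuous density forecasts.

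Theorem 3 also brackets the best correlation $R_\infty$ attainable with long windows. The Wigner surmise and the ratio surmise of [16] give $\mathbb E\ln s\approx-0.10$, $\operatorname{Var}\ln s\approx0.234$, and a log-ratio variance of about $0.60$. With these approximate inputs, the bracket is $0.80\lesssim R_\infty\lesssim0.85$. This evaluation is only an illustration. It indicates substantial room above $0.7$, without excluding that $0.7$ is nearly optimal for a short window.

## Conclusion

In the random-matrix model of the zeros, no finite window attains the Bayes limit, and halving the remaining logarithmic loss requires doubling the window. The rate for logarithmic loss is exact, while a logarithmic gap remains for squared error. Our argument does not cover $\beta\le1$, where the Fisher information it uses is infinite. For the zeros, the height tends to infinity before $d$ does, so arithmetic effects at finite height are outside its scope.

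## Methods

### Definitions and problem setup

**The process.** Fix $\beta>1$. Given spacings $s_i>0$, define positions by $x_0=0$ and $x_i-x_{i-1}=s_i$, and put $u_i=x_i-i$. For $N$ spacings with sum $S$, let
$$
\mathcal W_N(s)=-\sum_{0\le i<j<N}\ln\frac{\sin(\pi(x_j-x_i)/S)}{\sin(\pi(j-i)/N)} .
$$
The spacings of the circular $\beta$ ensemble have the law $\nu_N=Z_N^{-1}e^{-\beta\mathcal W_N}ds_1\cdots ds_{N-1}$ on the simplex $S=N$. This law is invariant under cyclic shifts.

Extend the spacings periodically and let $N\to\infty$. The stationary limit $(s_i)_{i\in\mathbb Z}$ is the spacing sequence of Sine$_\beta$ [17], seen from a typical point. We use only that it is a subsequential limit in law. The GUE corresponds to $\beta=2$. The log-ratios are $\rho_i=\ln(s_{i+1}/s_i)$.

**Risks.** Write $h$ for differential entropy. The least expected logarithmic loss of a density forecast is a conditional entropy, and the least squared error is a mean conditional variance. We therefore define
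$$
\mathcal L^s_d=h(s_{d+1}\mid s_1,\dots,s_d),\qquad
\mathcal L^\rho_d=h(\rho_{d+1}\mid \rho_1,\dots,\rho_d),
$$
$$
\mathcal R_d=\mathbb E\operatorname{Var}(\rho_{d+1}\mid\rho_1,\dots,\rho_d).
$$
These sequences are nonincreasing. Their limits, indexed by $\infty$, are the Bayes limits. Constants $c,C>0$ may depend on $\beta$ and change from line to line.

### Asymptotic equivalents for the logarithmic loss

Set
$$
h_\beta=1-\frac\beta2+\frac\beta2\,\frac{\Gamma'(1+\beta/2)}{\Gamma(1+\beta/2)}-\ln\Gamma(1+\beta/2).
$$
The following results are proved in appendices A.4 and A.5.

**Theorem 1.** *For $\beta>1$, we have $\mathcal L^s_\infty=h_\beta$ and*
$$
\mathcal L^s_d-\mathcal L^s_\infty\underset{d\to\infty}{\sim}\frac1{8d}.
$$

**Theorem 2.** *For $\beta>1$, we have $\mathcal L^\rho_\infty=h_\beta-\mathbb E\ln s_1$ and*
$$
\mathcal L^\rho_d-\mathcal L^\rho_\infty\underset{d\to\infty}{\sim}\frac9{8d}.
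$$

By summation, two adjacent blocks of $n$ spacings share $(\frac18+o(1))\ln n$ nats of information. For ratios the coefficient is $\frac98$.

### Rates for the squared error

In appendix A.6 we prove:

**Theorem 3.** *For $\beta>1$ and all $d\ge2$,*
$$
\frac cd\le\mathcal R_d-\mathcal R_\infty\le\frac{C(\ln d)^2}d .
$$
*The lower bound persists if the predictor is given $s_1,\dots,s_{d+1}$. Moreover, $R_\infty^2:=1-\mathcal R_\infty/\operatorname{Var}\rho_1$ satisfies*
$$
\frac{\operatorname{Var}\rho_1}{4\operatorname{Var}\ln s_1}\le R_\infty^2\le1-\frac{\exp(2\mathcal L^\rho_\infty)}{2\pi e\operatorname{Var}\rho_1}.
$$

## Appendix A. Proofs of the theorems

### A.1 Preliminaries

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable or the $\ell^q$ norm of a deterministic sequence. We also set
$$
\langle w,s\rangle=\sum_iw_i(s_i-1),\qquad(\nabla w)_i=w_i-w_{i-1},\qquad H_n=h(s_1,\dots,s_n).
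$$

*Standard tools*

**(a)** Log-concavity of a law is preserved by affine images and weak limits, and a real log-concave variable satisfies $\|X\|_q\le C_q\|X\|_1$ [18]. Log-concave densities that converge weakly to a density converge almost everywhere [19].

**(b)** For a density $e^{-\mathcal V}$ on an open convex set, with $\operatorname{Hess}\mathcal V>0$, the Brascamp–Lieb inequality [20] states that
$$
\operatorname{Var}f\le\mathbb E\sup_{v\neq0}\frac{(\partial_vf)^2}{\operatorname{Hess}\mathcal V(v,v)}.
$$

**(c)** Let $R\in\mathbb R^K$ and $Y$ have a joint density, with $R$ square integrable, and let $\Omega$ be positive definite. Suppose that for all $z\in\mathbb R^K$ and all $f\in C_c^\infty$,
$$
|\mathbb E\,\partial_{\Omega z}f(R,Y)|^2\le(1+\varepsilon)(z\cdot\Omega z)\,\mathbb Ef(R,Y)^2,
$$
where the derivative acts on $R$. Then
$$
h(R\mid Y)\ge\tfrac12\ln\det(2\pi e\Omega)-\tfrac K2\ln(1+\varepsilon).
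$$
Indeed, the Fisher information $\mathcal I$ of $\Omega^{-1/2}R$ given $Y$ has mean at most $K(1+\varepsilon)$. The claim follows from Stam's inequality $h\ge\frac K2\ln(2\pi eK/\mathcal I)$ [21] and Jensen's inequality.

**(d)** The property $p(x)p(y)\le p(x\vee y)p(x\wedge y)$ of a density, called MTP$_2$, passes to its marginals [22].

*The energy as a sum over arcs*

The function $\phi(t)=t-1-\ln t$ satisfies
$$
0\le\phi(t)\le(t-1)^2/t,\qquad|\phi(t)-\tfrac12(t-1)^2|\le|t-1|^3(1+1/t).\tag{1}
$$
The function $\kappa(t)=\ln[t(1-t)/\sin\pi t]$ is symmetric about $1/2$. On $[0,1]$, its second derivative $\sum_{k\ne0,-1}(t+k)^{-2}$ is positive and bounded.

For $0\le i<N$ and $1\le m<N$, let $a_{i,m}=s_{i+1}+\dots+s_{i+m}$, with cyclic indices. Each pair of points bounds two such arcs, and $\sum_ia_{i,m}=mS$. Hence
$$
\mathcal W_N=\sum_{i,m}\phi(a_{i,m}/m)-N(N-1)\phi(S/N)+Q_N,\tag{2}
$$
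where $Q_N=\frac12\sum_{i,m}[\kappa(a_{i,m}/S)-\kappa(m/N)]$. The linear Taylor terms in $Q_N$ cancel, so
$$
0\le Q_N\le CN^{-2}\sum_{i,m}\left[(a_{i,m}-m)^2+(S-N)^2\right].\tag{3}
$$
On the simplex, for $\sum v_i=0$,
$$
\operatorname{Hess}\mathcal W_N(v,v)=\sum_{i,m}\Big(\frac1{a_{i,m}^2}+\frac{\kappa''(a_{i,m}/N)}{2N^2}\Big)(v_{i+1}+\dots+v_{i+m})^2.\tag{4}
$$
In particular, $\nu_N$ and the finite-dimensional laws of the limit are log-concave.

*Moments*

Since $\mathcal W_N+\ln s_1$ is convex, the density of $s_1$ under $\nu_N$ is $s^\beta$ times a log-concave function (see also the discussion in [14]). It therefore exceeds the Gamma density of shape $\beta+1$ and mean $1$ exactly on an interval.

The two laws have the same mean. Subtracting from a convex function its chord over this interval shows that its expectation is at most the Gamma expectation. Together with Jensen's inequality, this gives
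$$
\mathbb E(x_m/m)^q\le C_q\qquad(q>-\beta-1),\tag{5}
$$
uniformly in $m$ and $N$, and also in the limit. Because $\beta>1$, some exponents $q<-2$ are allowed. These bounds supply all the uniform integrability used below.

*A Gaussian comparison process*

Put $\omega(\theta)=|2\sin(\theta/2)|$, and let $\int$ denote the average over $\theta\in[-\pi,\pi]$. Let $\Sigma$ be the convolution operator with Fourier multiplier $\omega/(\pi\beta)$. Its entries are
$$
\Sigma_{ij}=\frac4{\pi^2\beta\,(1-4(i-j)^2)}.
$$
Define $|w|_\Sigma^2=w\cdot\Sigma w$ and $\mathcal E(w)=\int|\hat w|^2\omega^{3/2}$. The bound $\omega\le2$ and Hölder's inequality give
$$
\mathcal E(w)\le C|w|_\Sigma^2,\qquad\mathcal E(w)\le C|w|_\Sigma^{3/2}|\nabla w|_\Sigma^{1/2}.\tag{6}
$$

Let $(A_mv)_i=v_{i+1}+\dots+v_{i+m}$ and $c_m=\beta/(m^2-\frac14)$. We have $|\hat A_m|^2=(2-2\cos m\theta)/\omega^2\le\min(m^2,4/\omega^2)$. Using the Fourier series of $\omega$, we obtain
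$$
\sum_{m\ge1}c_m|\hat A_m|^2=\frac{\pi\beta}\omega,\qquad\sum_{m\ge1}m^{-3}|\hat A_m|^2\le C\omega^{-1/2}.\tag{7}
$$

By *the Gaussian process* we mean the Gaussian sequence with mean $1$ and covariance $\Sigma$. Its entropies carry a superscript $0$. It is fractional noise of order $-1/2$, whose partial autocorrelation at lag $k$ is $-1/(2k+1)$ [7].

Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization, for $|\cdot|_\Sigma$, of the unit vectors at $1,2,\dots$. Before normalization, step $k$ of the Durbin–Levinson recursion adds to the shifted vector $1/(2k+1)$ times its reversal. This multiplies the squared norm by $1-(2k+1)^{-2}$. Thus
$$
e_k\ge0,\qquad\|e_k\|_1^2=\frac1{\Sigma_{00}}\prod_{j=1}^{k-1}\frac{j+1}j=\frac{\pi^2\beta k}4.\tag{8}
$$
The Gaussian excess loss with window $d$ is $-\frac12\sum_{k>d}\ln(1-(2k+1)^{-2})=\frac1{8d}+O(d^{-2})$. If $h^0$ denotes the Gaussian entropy rate, it follows that
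$$
G_n^0:=H_n^0-nh^0=\tfrac18\ln n+\text{const}+o(1).\tag{9}
$$

For an integer interval $B$, let $\Pi_B$ be the $\Sigma$-orthogonal projection onto sequences supported in $B$. Note that $\Sigma(T-\Pi_BT)$ vanishes on $B$.

**Lemma 1.** *For finitely supported $T$,*
$$
|\nabla\Pi_BT|_\Sigma\le|\nabla T|_\Sigma+C\sqrt{|B|}\,\|\Sigma T\|_\infty .
$$

*Proof.* Let $B'=B\cup(B+1)$. The shift is an isometry, so
$$
\nabla\Pi_BT=\Pi_{B+1}\nabla T+(\Pi_{B'}-\Pi_{B+1})T-(\Pi_{B'}-\Pi_B)T.
$$
Each of the last two operators projects onto a translate or reflection $e$ of $e_{|B|+1}$. Now use $|e\cdot\Sigma T|\le\|e\|_1\|\Sigma T\|_\infty$ and (8). ∎

### A.2 Matching bounds for the variance and the Fisher information

A *test function* is a $C^1$ function of finitely many spacings, with bounded gradient.

**Lemma 2.** *For finitely supported $w$, there is a centered variable $\xi_w$ such that $\mathbb E\,\partial_{\Sigma w}f=\mathbb E[f\xi_w]$ for all test functions $f$, and*
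$$
\max\left(\operatorname{Var}\langle w,s\rangle,\ \mathbb E\xi_w^2\right)\le|w|_\Sigma^2+C\mathcal E(w).\tag{10}
$$
*If $\Sigma w$ vanishes on $B$, then*
$$
\big\|\mathbb E[\langle w,s\rangle\mid s_B]\big\|_2^2\le C\mathcal E(w).\tag{11}
$$

*Bound for the variance*

Take finitely supported sequences $b_1,\dots,b_M$. Apply (b) on the circle, use (4) and the Cauchy–Schwarz inequality, and let $N\to\infty$. This yields
$$
\operatorname{Var}\Big\langle\sum_{m\le M}A_m^*b_m,\,s\Big\rangle\le\beta^{-1}\sum_{m\le M}\mathbb E[x_m^2]\,\|b_m\|_2^2.
$$
The case $M=1$ gives $\operatorname{Var}\langle w,s\rangle\le C\|w\|_2^2$. Hence the inequality extends to $b_m\in\ell^2$, and $\operatorname{Var}x_m\le Cm$.

Choose $b_m=c_mA_m\Sigma w$. By (7), $\sum_{m\le M}A_m^*b_m\to w$ in $\ell^2$. Since $c_m^2\mathbb E[x_m^2]/\beta\le c_m+Cm^{-3}$, a second use of (7) gives
$$
\operatorname{Var}\langle w,s\rangle\le\sum_m(c_m+Cm^{-3})\|A_m\Sigma w\|_2^2\le|w|_\Sigma^2+C\mathcal E(w).\tag{12}
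$$
Taking $w$ to be the indicator of an interval and using (a), we get
$$
\|u_j-u_i\|_q\le C_q\sqrt{\ln(1+|j-i|)}.\tag{13}
$$
This also holds for the Gaussian process.

*Bound for the Fisher information*

Let $\mathcal D_\psi=\sum_{k=1}^n\psi_k\,\partial/\partial x_k$, where either all $\psi_k$ are constant or $\psi_k=u_k$. Set $\psi_k=0$ for other $k$. The divergence $\operatorname{div}\psi$ equals $0$ or $n$, respectively.

On the circle, put $\xi=\beta\mathcal D_\psi\mathcal W_N-\operatorname{div}\psi$. Integration by parts gives
$$
\mathbb E\,\mathcal D_\psi f=\mathbb E[f\xi],\qquad
\mathbb E\xi^2=\mathbb E\,\mathcal D_\psi\xi=\beta\,\mathbb E\operatorname{Hess}\mathcal W_N(\nabla\psi,\nabla\psi)+\operatorname{div}\psi.
$$
There are no boundary terms, because the density and its gradient vanish on the boundary when $\beta>1$.

For each $m$, at most $2n$ arcs contribute to (4). By (5) and Hölder's inequality, each contributes $O_n(m^{-2})$ in expectation. We may therefore let $N\to\infty$:
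$$
|\mathbb E\,\mathcal D_\psi f|^2\le\Big(\operatorname{div}\psi+\beta\sum_{i<j}\mathbb E\frac{(\psi_j-\psi_i)^2}{(x_j-x_i)^2}\Big)\mathbb Ef^2.\tag{14}
$$

Apply the identity $t^{-2}=1-2(t-1)+(t-1)^2(2t+1)t^{-2}$ to $t=x_m/m$. With (5) and (13), it gives $\beta\,\mathbb Ex_m^{-2}\le c_m+Cm^{-3}$.

By stationarity and continuity, (14) now extends to every deterministic $\psi\in\ell^2$. We can write $\Sigma w=\nabla\psi$ with $|\hat\psi|=|\hat w|/(\pi\beta)$. For this $\psi$, the bracket in (14) is at most the middle expression in (12). The Riesz representation theorem supplies $\xi_w$ and proves (10).

*Conditional means*

Taking $f=\langle w,s\rangle$ gives $\mathbb E[\langle w,s\rangle\xi_w]=|w|_\Sigma^2$. Hence $\|\langle w,s\rangle-\xi_w\|_2^2\le C\mathcal E(w)$ by (10). If $\Sigma w=0$ on $B$, then $\mathbb E[\xi_w\mid s_B]=0$, which proves (11). ∎

### A.3 A variational inequality with a small boundary term

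For the Sine$_\beta$ process put $V_m(y)=\beta\phi(1+y/m)$. For the Gaussian process put $V_m(y)=c_my^2/2$.

In either case, call a random vector $\tilde s\in\mathbb R^N$ *admissible* if it has a density, each coordinate has the law of $s_1$, and $\|\tilde u_j-\tilde u_i\|_6\le C_0\ln N$ for $0\le i<j\le N$. Constants may now depend on $C_0$. Define
$$
\mathcal U(\tilde s)=\sum_{0\le i<j\le N}\mathbb E\,V_{j-i}(\tilde u_j-\tilde u_i).
$$

**Lemma 3.** *For Sine$_\beta$, the sequence $G_N:=H_N-Nh_\beta$ satisfies $0\le G_N\le C\ln^3N$ for $N\ge2$. For either process and every admissible $\tilde s$,*
$$
h(\tilde s)-h(s_{[1,N]})\le\mathcal U(\tilde s)-\mathcal U(s_{[1,N]})+C\ln^3N.\tag{15}
$$

*The Sine$_\beta$ case*

Dyson's integral (see [4, 5]) reads, in our normalization,
$$
Z_N=\frac{N^N}{N!}\,\frac{\Gamma(1+\beta N/2)}{N^{\beta N/2}\,\Gamma(1+\beta/2)^N}.
$$
Stirling's formula gives $\ln Z_N=Np+O(1)$ for a constant $p$, and $h(\nu_N)=\ln Z_N-\beta\partial_\beta\ln Z_N=Nh_\beta+o(N)$.

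Let $W=\sum_m\mathbb E\phi(x_m/m)$. Since $h(\nu_N)=\ln Z_N+\beta\,\mathbb E\mathcal W_N$, equations (2), (3) and Fatou's lemma give $p+\beta W\le h_\beta$.

Let $H_n^{(N)}$ be the entropy of $n$ consecutive spacings under $\nu_N$. Each spacing has entropy at most $1$, so $h(\nu_N)\le\lfloor(N-1)/n\rfloor H_n^{(N)}+n$. Moreover, $n-H_n^{(N)}$ is the relative entropy with respect to independent unit exponentials, which is lower semicontinuous. We conclude that
$$
p+\beta W\le h_\beta\le H_n/n\qquad\text{for all }n.\tag{16}
$$

Now let $\tilde s$ be admissible, with sum $S$, and put $y=N\tilde s/S$. Changing variables gives
$$
h(\tilde s)=h(y_1,\dots,y_{N-1},S)+(N-1)\,\mathbb E\ln(S/N).
$$
The last term is nonpositive, and $h(S)\le1+\ln N$. Since the relative entropy of $y$ with respect to $\nu_N$ is nonnegative,
$$
h(\tilde s)\le\ln Z_N+\beta\,\mathbb E\mathcal W_N(\tilde s)+1+\ln N.
$$

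By convexity, every arc of $\tilde s$ satisfies $\|m/a_{i,m}\|_2\le\|1/s_1\|_2$. Thus (1) gives $\mathbb E\phi(a_{i,m}/m)\le Cm^{-2}\ln^2N$. For each $m$, fewer than $m$ arcs have $i+m>N$, so these arcs contribute $O(\ln^3N)$ to (2). Also, $\mathbb EQ_N=O(\ln^2N)$ by (3). Therefore
$$
h(\tilde s)\le Np+\mathcal U(\tilde s)+C\ln^3N.
$$
By (16), $Np+\mathcal U(s_{[1,N]})\le N(p+\beta W)\le Nh_\beta\le H_N$. This proves (15). The choice $\tilde s=s_{[1,N]}$, which is admissible by (13), proves the bound on $G_N$.

*The Gaussian case*

Let $\Sigma_N$ be the restriction of $\Sigma$ to $[1,N]$, and put $v=\tilde s-1$. Nonnegativity of relative entropy gives
$$
h(\tilde s)\le H_N^0+\tfrac12\left(\mathbb E[v\cdot\Sigma_N^{-1}v]-N\right).
$$
Extend $\tilde u$ by zero outside $[0,N]$. The Cauchy–Schwarz inequality in Fourier space and (7) give
$$
v\cdot\Sigma_N^{-1}v=\sup_{\operatorname{supp}w\subset[1,N]}\frac{(w\cdot\nabla\tilde u)^2}{|w|_\Sigma^2}\le\sum_{i<j}c_{j-i}(\tilde u_j-\tilde u_i)^2.
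$$
Pairs not contained in $[0,N]$ contribute $O(\ln^3N)$ in expectation. For the Gaussian process itself, $\sum_mc_m\mathbb Eu_m^2=1$ by (7). Hence $2\,\mathcal U(s_{[1,N]})\le N$, and (15) follows. ∎

### A.4 Prediction from spacings

This section proves Theorem 1. Lemma 3 already gives $\mathcal L^s_\infty=h_\beta$. Fix $\lambda\in(0,1)$, let $d\to\infty$, and set
$$
L=\ln d,\quad b=\lfloor\lambda d\rfloor,\quad J=\lceil L^4\rceil,\quad N=Jb+d,\quad\ell=\lfloor d/L^3\rfloor,\quad\tau=L^{-9}.
$$

*A coarse noisy picture*

Partition $\{0,\dots,N\}$ into consecutive cells $I_0,\dots,I_K$ with sizes between $\ell$ and $2\ell$. Then $K\le CL^7$. Let $\bar u_a$ be the average of $u$ over $I_a$. For either process, define
$$
F_a=\bar u_a-\bar u_{a-1}+\tau\eta_a=\langle T_a,s\rangle+\tau\eta_a,\qquad1\le a\le K,
$$
where the $\eta_a$ are independent standard normal variables, independent of $s$.

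**Lemma 4.** *Uniformly over intervals $B\subset[1,N]$,*
$$
|h(F\mid s_B)-h^0(F\mid s_B)|\le d^{-1/4+o(1)}.
$$

*Proof.* The sequence $T_a$ is a tent of height $1$, with $\|T_a\|_1\le2\ell$ and $\|\nabla^2T_a\|_1\le4/\ell$. Thus $|\hat T_a|\le C\min(\ell,\ell^{-1}\omega^{-2})$, which gives
$$
|T_a|_\Sigma\le C,\qquad|\nabla T_a|_\Sigma+\|\Sigma T_a\|_\infty\le CL/\ell.
$$
Put $w_a=T_a-\Pi_BT_a$. Lemma 1 and (6) give $\mathcal E(w_a)\le d^{-1/4+o(1)}$. Define
$$
R_a=\langle w_a,s\rangle+\tau\eta_a,\qquad\Omega_{aa'}=w_a\cdot\Sigma w_{a'}+\tau^2\delta_{aa'}.
$$
Since $F-R$ is a function of $s_B$, we have $h(F\mid s_B)=h(R\mid s_B)$. For the Gaussian process, $R$ is independent of $s_B$, and this entropy equals $\frac12\ln\det(2\pi e\Omega)$.

For Sine$_\beta$, take $z\in\mathbb R^K$ and put $w=\sum z_aw_a$. By (10), both $\operatorname{Var}(z\cdot R)$ and $\mathbb E(\xi_w+\tau z\cdot\eta)^2$ are at most $(1+\varepsilon)\,z\cdot\Omega z$, where
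$$
\varepsilon=C\tau^{-2}\sum_a\mathcal E(w_a)\le d^{-1/4+o(1)}.
$$
Gaussian laws maximize entropy at fixed covariance, so the first bound yields
$$
h(R\mid s_B)\le h(R)\le\tfrac12\ln\det(2\pi e\Omega)+K\varepsilon/2.
$$

Moving $(s,\eta)$ in the direction $(\Sigma w,\tau z)$ leaves $s_B$ fixed and moves $R$ by $\Omega z$. Therefore
$$
\mathbb E\,\partial_{\Omega z}f(R,s_B)=\mathbb E\left[f(R,s_B)(\xi_w+\tau z\cdot\eta)\right].
$$
The second bound and (c) give the matching lower bound, with error $K\varepsilon/2$. ∎

*Gluing windows*

This step and the next apply to both processes. For $0\le j<J$, let $B_j=(jb,\,jb+d+b]$. For $j\ge1$, let $O_j=B_{j-1}\cap B_j$, which has $d$ elements. Every subinterval of $[1,N]$ with at most $d$ elements lies in some $B_j$.

Construct $\tilde s$ as follows. Draw $(\tilde s_{B_0},F)$ with the law of $(s_{B_0},F)$. For $j=1,\dots,J-1$, draw $\tilde s_{B_j\setminus O_j}$ from the conditional law of $s_{B_j\setminus O_j}$ given $(s_{O_j},F)$, evaluated at $(\tilde s_{O_j},F)$. By induction, each $(\tilde s_{B_j},F)$ has the law of $(s_{B_j},F)$. The chain rule gives
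$$
\Delta:=h(\tilde s,F)-h(s_{[1,N]},F)=\sum_{j\ge0}h(s_{B_j},F)-\sum_{j\ge1}h(s_{O_j},F)-h(s_{[1,N]},F).\tag{17}
$$
Conditioning reduces entropy, so $\Delta\ge0$.

Each $T_a$ is supported in one window, so $F_a-\langle T_a,\tilde s\rangle$ has the law of $\tau\eta_1$. Subadditivity gives $h(\tilde s,F)\le h(\tilde s)+Kh(\tau\eta_1)$, with equality when $\tilde s$ is replaced by $s_{[1,N]}$. Hence
$$
0\le\Delta\le h(\tilde s)-h(s_{[1,N]}).\tag{18}
$$

*The energy of the glued process*

For both $s$ and $\tilde s$, the difference $\bar u_{a'}-\bar u_a$ is within $CK\tau\le CL^{-2}$ of $F_{a+1}+\dots+F_{a'}$ in the norm $\|\cdot\|_6$. For $i\in I_a$, the deviation $u_i-\bar u_a$ has the same law in the two cases.

By (13), it follows that $\tilde s$ is admissible. It also follows that $\mathbb E(\bar u_{a'}-\bar u_a)^2$ changes by $O(1/L)$ when $s$ is replaced by $\tilde s$.

Group the terms of $\mathcal U$ by pairs of cells. Two cells at distance less than $d/2$ involve the spacings of a single window, so their contribution is unchanged. For cells at distance $m\ge d/2$, with $i\in I_a$ and $j\in I_{a'}$, we have
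$$
\mathbb EV_{j-i}(u_j-u_i)=\frac\beta{2m^2}\mathbb E(u_j-u_i)^2+O\Big(\frac{\ell L^2+L^3}{m^3}\Big),
$$
and likewise for $\tilde u$. In the Sine$_\beta$ case this uses (1), admissibility, and the bound on reciprocal arcs from A.3.

The average of $(u_j-u_i)^2$ over the two cells equals $(\bar u_{a'}-\bar u_a)^2$ plus the mean squared deviations within each cell. The latter terms have unchanged expectations. The average change in energy per pair is therefore $O(1/(Lm^2))$. Summing over pairs,
$$
|\mathcal U(\tilde s)-\mathcal U(s_{[1,N]})|\le\frac{CN}{Ld}\le\frac{CJ}L.
$$
Since $L^3\le J/L$, equations (15) and (18) give $0\le\Delta\le CJ/L$ for both processes.

*Comparison of the two processes*

Insert $h(s_B,F)=H_{|B|}+h(F\mid s_B)$ into (17). The terms proportional to the entropy rate cancel, leaving
$$
\Delta=J(G_{d+b}-G_d)+G_d-G_N+\Big[\sum_{j\ge0}h(F\mid s_{B_j})-\sum_{j\ge1}h(F\mid s_{O_j})-h(F\mid s_{[1,N]})\Big].
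$$
The same identity holds for the Gaussian process. Subtract the two identities and divide by $J$. Lemmas 3 and 4, together with (9), give
$$
G_{d+b}-G_d=G^0_{d+b}-G^0_d+O(1/L)\longrightarrow\tfrac18\ln(1+\lambda).\tag{19}
$$

The left side is the sum over $d\le n<d+b$ of the nonincreasing sequence $\varepsilon_n=\mathcal L^s_n-h_\beta$. It thus lies between $b\varepsilon_{d+b}$ and $b\varepsilon_d$, so
$$
\frac{\ln(1+\lambda)}{8\lambda}\le\liminf d\varepsilon_d\le\limsup d\varepsilon_d\le\frac{(1+\lambda)\ln(1+\lambda)}{8\lambda}.\tag{20}
$$
Letting $\lambda\to0$ proves Theorem 1. ∎

### A.5 Prediction from ratios

To prove Theorem 2, we compute the entropy of the scale of a window given its ratios $\rho=(\rho_1,\dots,\rho_{n-1})$.

*A coordinate for the scale*

Let $y=\sum_{k\le n}\|e_k\|_1e_k$. This is the sequence supported in $[1,n]$ with $\Sigma y=1$ there. By (8), $y\ge0$ and
$$
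\sigma_n^{-2}:=\sum_iy_i=|y|_\Sigma^2=\pi^2\beta\,n(n+1)/8.
$$
Both $y$ and its shift are at $\Sigma$-distance $\|e_{n+1}\|_1$ from the corresponding sequence for $[1,n+1]$. Hence $|\nabla y|_\Sigma\le C\sqrt n$, and (6) gives $\mathcal E(y)\le Cn^{7/4}=o(\sigma_n^{-2})$.

Set $\Lambda=\sigma_n^2\sum y_is_i$, which is a convex combination of spacings, and $t=\ln\Lambda$. Since $t-\ln s_1$ is a function of $\rho$, the map $(\ln s_i)_{1\le i\le n}\mapsto(t,\rho)$ preserves volume. Therefore
$$
h(\rho)=H_n-n\,\mathbb E\ln s_1-h(t\mid\rho).\tag{21}
$$

*Upper bound for $h(t\mid\rho)$*

By (10), $\operatorname{Var}\Lambda\le(1+o(1))\sigma_n^2$. By (1), (5) and (a), we have $-\mathbb E\ln\Lambda=\mathbb E\phi(\Lambda)\to0$. Thus
$$
h(t\mid\rho)\le h(t)=h(\Lambda)-\mathbb E\ln\Lambda\le\tfrac12\ln(2\pi e\sigma_n^2)+o(1).
$$

*Lower bound for $h(t\mid\rho)$*

On functions of $s_1,\dots,s_n$, the derivative in $t$ at fixed $\rho$ is
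$$
\partial_t=\sum_{i=1}^ns_i\frac\partial{\partial s_i}=\partial_{\Sigma y}+\mathcal D_\psi,\qquad\psi_k=u_k\quad(1\le k\le n).
$$
For this $\psi$, the bracket in (14) is at most $n+C\sum_m n\,m^{-2}\ln n\le Cn\ln n$, by (5), (13) and Hölder's inequality. Combining this with (10),
$$
|\mathbb E\,\partial_tf|\le\big(\|\xi_y\|_2+C\sqrt{n\ln n}\big)\|f\|_2\le(1+o(1))\,\sigma_n^{-1}\|f\|_2.
$$
Tool (c) now gives $h(t\mid\rho)\ge\frac12\ln(2\pi e\sigma_n^2)-o(1)$.

*Asymptotic equivalent*

Equation (21) becomes
$$
h(\rho_1,\dots,\rho_{n-1})=n(h_\beta-\mathbb E\ln s_1)+G_n+\ln n+\text{const}+o(1).
$$
The increments of the left side are the losses $\mathcal L_d^\rho$, which identifies $\mathcal L_\infty^\rho$. By (19),
$$
\sum_{d\le n<d+b}(\mathcal L^\rho_n-\mathcal L^\rho_\infty)\longrightarrow\left(\tfrac18+1\right)\ln(1+\lambda).
$$
The monotonicity argument used for (20) proves Theorem 2. ∎

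### A.6 The squared error

Let $\mathcal G_j=\sigma(s_1,\dots,s_j)$ and
$$
\delta_j=\big\|\mathbb E[\ln s_j\mid s_i,\ i<j]-\mathbb E[\ln s_j\mid\mathcal G_{j-1}]\big\|_2.
$$
By stationarity, $\delta_j$ is nonincreasing.

The infinite past of the ratios determines the past spacings, because $(x_0-x_{-m})/(ms_0)\to1/s_0$ in probability. Hence the excess risk for predicting $\rho_{d+1}$ from $s_1,\dots,s_{d+1}$ is $\delta_{d+2}^2$, and $\mathcal R_d-\mathcal R_\infty\ge\delta_{d+2}^2$. For the lower bounds, it suffices to show that $\delta_n\ge c/\sqrt n$ when $n$ is a large power of $2$.

We do so by studying what each new spacing reveals about the past. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ that is nondecreasing on $(-1,0]$, with $\chi(0)=1$. Put $T_i=\chi(i/n)$ and
$$
U=\langle T,s\rangle,\qquad\Phi_j=\mathbb E[U\mid\mathcal G_j],\qquad D_j=\Phi_j-\Phi_{j-1}.
$$
Since $|\hat T|\le Cn(1+n\omega)^{-3}$, we have $|T|_\Sigma\le C$ and $|\nabla T|_\Sigma+\|\Sigma T\|_\infty\le C/n$. In particular, by (10),
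$$
\sum_j\|D_j\|_2^2\le\|U\|_2^2\le C.\tag{22}
$$

*Linear approximation of the martingale*

Let $X_j=\langle\Pi_{[1,j]}T,s\rangle$ and $\alpha_k=e_k\cdot\Sigma T$. For $n<k\le2n$, equation (8) gives $|\alpha_k|\le C/\sqrt n$.

For these $k$, the vector $e_k$ is $\Sigma$-orthogonal to the restriction of $T$ to $[1,n]$. Thus
$$
\alpha_k=\sum_{i\le0}\sum_{l=1}^kT_i\,\Sigma_{il}\,e_k(l)\le-c/\sqrt n,
$$
because $T,e_k\ge0$ and every entry $\Sigma_{il}$ that contributes is at most $-c/n^2$.

For $n\le j<j+r\le2n$, put $w=(\Pi_{[1,j+r]}-\Pi_{[1,j]})T$. Then $|w|_\Sigma^2=\sum_{j<k\le j+r}\alpha_k^2$ is comparable to $r/n$, and $\Sigma w=0$ on $[1,j]$. Lemma 1 gives $|\nabla w|_\Sigma\le C/\sqrt n$. By (6) and (11),
$$
\big\|\mathbb E[X_{j+r}-X_j\mid\mathcal G_j]\big\|_2^2\le Cr^{3/4}/n.\tag{23}
$$
Moreover, $|w|_\Sigma^2=\mathbb E[\langle w,s\rangle\xi_w]\le C\|\langle w,s\rangle\|_2|w|_\Sigma$. Using (a), we find
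$$
\|X_{j+r}-X_j\|_1\ge c\sqrt{r/n}.\tag{24}
$$
Applying Lemma 1, (6) and (11) to $T-\Pi_{[1,2n]}T$ also gives $\|\Phi_{2n}-X_{2n}\|_2\le Cn^{-1/8}$.

*The typical size of an increment*

For a power of two $r\le n$, partition $(n,2n]$ into blocks $(j,j+r]$. Define
$$
Y_{j,r}=X_{j+r}-\mathbb E[X_{j+r}\mid\mathcal G_j],\qquad M_r=\sum_{\text{blocks}}Y_{j,r}.
$$
On a block of length $2r$,
$$
Y_{j,2r}-Y_{j,r}-Y_{j+r,r}=P-\mathbb E[P\mid\mathcal G_j],\qquad P=\mathbb E[X_{j+2r}-X_{j+r}\mid\mathcal G_{j+r}].
$$
These terms are orthogonal across blocks, so (23) gives $\|M_{2r}-M_r\|_2\le Cr^{-1/8}$. In addition, $\|\Phi_{2n}-\Phi_n-M_n\|_2\le\|\Phi_{2n}-X_{2n}\|_2$. Summing over dyadic scales and using orthogonality once more,
$$
\sum_{\text{blocks}}\|\Phi_{j+r}-\Phi_j-Y_{j,r}\|_2^2=\|\Phi_{2n}-\Phi_n-M_r\|_2^2\le Cr^{-1/4}.
$$
By (23) and (24), $\|Y_{j,r}\|_1\ge(c-Cr^{-1/8})\sqrt{r/n}$. There are $n/r$ blocks, so the triangle and Cauchy–Schwarz inequalities yield
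$$
\sum_{n<j\le2n}\|D_j\|_1\ge(c-Cr^{-1/8})\sqrt{n/r}\ge c'\sqrt n,\tag{25}
$$
once $r$ is fixed and sufficiently large.

*Monotonicity*

On the circle, the density of the positions is a product of log-concave functions of single positions and of their differences. It is therefore MTP$_2$. For $i<0<j$, tools (d) and (a) transfer the MTP$_2$ inequality, almost everywhere, to the limiting density of $(x_i,x_1,\dots,x_j)$. Consequently, $\mathbb E[x_i\mid x_1,\dots,x_j]$ is nondecreasing in $x_j$.

Summation by parts shows that $U$ equals $-\sum_{i<0}(T_{i+1}-T_i)x_i$ plus a $\mathcal G_n$-measurable variable. Hence, for $j>n$, the increment $D_j$ is a nonincreasing function of $s_j$ when $s_1,\dots,s_{j-1}$ are fixed.

*Lower bound*

Take $n<j\le2n$. Let $(s_j',D_j')$ be a conditionally independent copy of $(s_j,D_j)$ given $\mathcal G_{j-1}$. By monotonicity,
$$
\tfrac12\mathbb E\big[|\ln(s_j/s_j')|\,|D_j-D_j'|\big]=|\mathbb E[D_j\ln s_j]|=\big|\mathbb E\big[U(\ln s_j-\mathbb E[\ln s_j\mid\mathcal G_{j-1}])\big]\big|\le C\delta_n.
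$$
The last step holds because $U$ depends only on spacings before $j$.

The pair $(s_j,s_j')$ has entropy at least $2h_\beta$. Its relative entropy with respect to two independent unit exponentials is thus at most $2-2h_\beta$. It follows that $\mathbb P(|\ln(s_j/s_j')|\le\varepsilon)\le q(\varepsilon)$ uniformly in $j$, for a function $q$ tending to $0$ with $\varepsilon$.

Since $\|D_j-D_j'\|_1\ge\|D_j\|_1$, we obtain
$$
C\delta_n\ge\frac\varepsilon2\Big(\|D_j\|_1-2\sqrt{q(\varepsilon)}\,\|D_j\|_2\Big).
$$
Sum over $j$, use (22) and (25), and fix $\varepsilon$ small. This gives $\delta_n\ge c/\sqrt n$, as required.

*Upper bound*

The mean relative entropy between the forecasts from the infinite past and from $d$ ratios is $\mathcal L^\rho_d-\mathcal L^\rho_\infty\le C/d$. By (5), $\rho_{d+1}$ has exponential tails. Clipping it at $\pm A$, with $A=C\ln d$, therefore changes it by at most $d^{-1/2}$ in $L^2$.

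By Pinsker's inequality, the two conditional means of the clipped variable have mean squared difference at most $2A^2C/d$. Hence $\mathcal R_d-\mathcal R_\infty\le C(\ln d)^2/d$.

*Bounds on $R_\infty$*

We have $\operatorname{Cov}(\rho_1,\ln s_1)=-\frac12\operatorname{Var}\rho_1$, and $s_1$ is determined by the ratios preceding $\rho_1$. Linear regression of $\rho_1$ on $\ln s_1$ gives the lower bound on $R_\infty^2$.

Finally, the Gaussian maximum-entropy bound and Jensen's inequality give $\mathcal R_d\ge\exp(2\mathcal L^\rho_d)/(2\pi e)$. Letting $d\to\infty$ gives the upper bound and completes the proof of Theorem 3. ∎
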